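# Nonholonomic directional pursuit and evasion: Feedbacks without unwrapping, and the singularity they require

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Krstić recently obtained global feedbacks for directional pursuit and evasion of planar forward-moving unicycles. These feedbacks act on unwrapped angles, so they are not functions of the relative configuration, and their gains grow like an inverse distance. We ask whether either feature is needed. The opponent has constant speed and a known bound on its turning rate, and the controlled vehicle has an arbitrarily small speed advantage. Let $\Omega$ be nonincreasing and let $\rho$ be the range. We prove that a smooth, static, $2\pi$-periodic steering law, bounded by some constant plus $\Omega(\rho)$, can achieve finite-time directional capture from every initial configuration if and only if $\int_0^1\Omega=\infty$. The law works at constant speed and is bounded along each trajectory. If the integral converges, every locally Lipschitz feedback with such a bound fails, even with unwrapping and speed control. The same criterion governs evasion with a safety margin, and spinaway follows when the pursuer's turning rate is $o(1/t)$. Giving up unwrapping costs Lyapunov stability, which no globally capturing, locally Lipschitz, periodic law can have.

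## 1. Introduction

In [1], Wang and Krstić extended the directional pursuit and evasion designs of [2] from favorable initial headings to all initial conditions. The angles in [1] are real numbers obtained by unwrapping, and the feedbacks are not periodic in them. Two identical configurations can therefore receive different commands. A pursuer that sits on the evader's tail, with its polar angle recorded as $2\pi$, must undo a full turn before capture.

Topology suggests that this cannot be helped. The configuration space contains a torus, and a continuous feedback on a torus normally leaves a separatrix of failing initial conditions. We show that the trajectories on such a separatrix can also be made to end in directional capture, and we determine how much steering this takes.

**Related work.** Capture under curvature constraints, with no terminal direction and no continuity requirement on the strategy, was characterized by Cockayne [3]. Patra, Jha and Hota [4] give a bounded steering law for a positive capture radius, again with no terminal direction. For a stationary target, finite-time arrival at a prescribed pose is known half-globally at constant speed [5] and almost globally under a curvature constraint [6]. The obstruction to continuous global stabilization, and its link with unwinding, are treated in [7, 8]. The usual remedy is hybrid feedback [9]. We know of no earlier continuous feedback on the configuration space that captures a maneuvering evader exactly, from a prescribed direction and from every initial configuration.

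**The work advanced here.** The pursuer of [1] uses unwrapped angles, a variable speed, and a steering gain of order $1/\rho$. It achieves finite-time directional capture with bounded steering along each trajectory, and it satisfies a class-$\mathcal K$ stability estimate on the covering space. The evader of [1] keeps a safety margin $\rho_{\min}$ by means of a gain of order $1/(\rho-\rho_{\min})$, and achieves spinaway if $t\omega_{\rm p}(t)\to0$. We keep the assumptions that [1] places on the opponent.

**Contributions.**

- We construct a $C^\infty$ static pursuit law on the configuration space itself, at constant speed. It achieves finite-time directional capture from every initial configuration, against every evader input within the known bound.
- We find the exact singularity needed. A nonincreasing steering bound suffices, up to an additive constant, precisely when it is not integrable at $\rho=0$. Necessity holds for all locally Lipschitz feedbacks, including unwrapped ones.
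- We prove the same criterion for evasion, with spinaway under the decay condition of [1].
- We show that the stability estimate of [1] cannot be retained by a locally Lipschitz periodic law. Accordingly, "global" below refers to convergence from every initial configuration.

**Relation to earlier techniques.** The use of the range as a clock comes from [1, 2, 5], and range-normalized variables also appear in [10]. Our orbit term is a variant of the circling laws of [11]. Lemma 1 is a robust form of the classical example $\dot y=1-\cos y$, whose equilibrium attracts the whole circle without being stable. Necessity in pursuit is proved by shooting, in the manner of Ważewski [12]. The proof of instability is the standard contractibility argument [7, 8].

## 2. Problem statement

The pursuer and the evader are unicycles with positions $P_{\rm p},P_{\rm e}\in\mathbb C$:
$$\dot P_j=v_je^{i\theta_j},\qquad \dot\theta_j=\omega_j,\qquad v_j>0,\qquad j\in\{{\rm p},{\rm e}\}.$$
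As in [1], define $\rho,\delta,\gamma$ by $P_{\rm e}-P_{\rm p}=\rho e^{i(\theta_{\rm e}+\delta)}=\rho e^{i(\theta_{\rm p}+\gamma)}$. For $\rho>0$,
$$\dot\rho=v_{\rm e}\cos\delta-v_{\rm p}\cos\gamma,\qquad \dot\delta+\omega_{\rm e}=\dot\gamma+\omega_{\rm p}=\frac{v_{\rm p}\sin\gamma-v_{\rm e}\sin\delta}{\rho}.\tag{1}$$

Angles belong to $\mathbb T=\mathbb R/2\pi\mathbb Z$. When an angle is used as a real number, we take its representative in $(-\pi,\pi]$ unless stated otherwise. A feedback is *single-valued* if it is a function on $\mathcal M=(0,\infty)\times\mathbb T^2$, and *unwrapped* if it is a function on $(0,\infty)\times\mathbb R^2$.

The opponent's speed is constant. Its steering input is *admissible* if it is measurable and bounded in magnitude by a known $\omega_M>0$. This input is not measured. The objectives are those of [1].

- **(P1) Directional pursuit.** For some $T<\infty$, $\rho>0$ on $[0,T)$ and $(\rho,\delta,\gamma)\to(0,0,0)$ as $t\to T^-$.
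- **(P2) Evasion.** The margin $\rho(t)>\rho_{\min}$ is kept for all $t\ge0$, and spinaway occurs: $(\delta,\gamma)\to(0,\pi)$ as $t\to\infty$.

An *envelope* is a nonincreasing function $\Omega:(0,\infty)\to[0,\infty)$. Both problems turn on the condition
$$\int_0^1\Omega(\ell)\,{\rm d}\ell=\infty.\tag{2}$$

We fix a smooth even function $\zeta$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and decreases strictly on $[1,2]$. We write $\bar\zeta=1-\zeta$.

## 3. Directional pursuit without unwrapping

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $v_{\rm e},\varepsilon,\omega_M>0$ and let $\Omega$ be an envelope.*

*(a) Suppose that (2) holds, and let $v_{\rm p}=(1+\varepsilon)v_{\rm e}$. There is a $C^\infty$ feedback $\omega_{\rm p}:\mathcal M\to\mathbb R$ with*
$$|\omega_{\rm p}(\rho,\delta,\gamma)|\le K(1+2/\varepsilon)^2\omega_M+\Omega(\rho)\tag{3}$$
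*that achieves (P1) for every initial condition in $\mathcal M$ and every admissible $\omega_{\rm e}$. Along each solution $\omega_{\rm p}\in L^\infty([0,T))$, and*
$$T\le K\left(\frac{\rho_0}{\varepsilon v_{\rm e}}+\frac1{\omega_M}\right),\qquad \rho_0:=\rho(0).\tag{4}$$

*(b) Suppose that (2) fails. Let $(v_{\rm p},\omega_{\rm p})$ be any locally Lipschitz feedback, single-valued or unwrapped, with $|\omega_{\rm p}|\le C_0+\Omega(\rho)$ for some constant $C_0$. Then (P1) fails for some initial condition, already when $\omega_{\rm e}\equiv0$.*

*(c) Let $\omega_{\rm e}\equiv0$. If a locally Lipschitz single-valued feedback achieves (P1) from every initial condition, then there is no $Q\in\mathcal K$ for which all solutions satisfy*
$$|(\rho,\delta,\gamma)(t)|\le Q\big(|(\rho,\delta,\gamma)(0)|\big),\qquad t\in[0,T).\tag{5}$$

Three remarks precede the proof.

**Remark 1 (Size of the singularity).** Every positive multiple of $1/(\rho\ln(1/\rho))$ near $\rho=0$ is enough. No multiple of $1/(\rho\ln^2(1/\rho))$ is, nor of $\rho^{-\beta}$ with $0\le\beta<1$. Since $\Omega$ may vanish beyond any prescribed range, the steering has a uniform bound outside an arbitrarily small disc, and that bound does not depend on the disc. Inside the disc, the $L^\infty$ bound depends on the trajectory.

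**Remark 2 (The design).** The law of [1] cancels the line-of-sight rate, which has order $1/\rho$. A weaker envelope does not allow this, so our pursuer is allowed to miss and come back. Its steering is a sum of three terms.

- An *orbit* term attracts the relative motion to a circle that passes through the evader from behind.
- A small *homing* term turns an accurate approach along this circle into exact capture.
- An *alignment* term acts only at very short range. It ensures that any contact, intended or not, has the correct direction, and that a near miss does not undo earlier progress.

**Remark 3 (Other directions).** The proof of (a) rests on the normal form (8) below, which is invariant under $(x,\psi)\mapsto(e^{-i\delta_*}x,\psi-\delta_*)$. Hence any terminal polar angle $\delta_*$ can be prescribed. With $d_1=d_2=0$, (8) is the parking problem of [5], so the construction also parks a constant-speed vehicle from every pose with $\rho_0>0$.

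**Proof of Theorem 1.**

### 1. Normal form

Let $z=-\rho e^{i\delta}$ be the pursuer's position in the evader's frame, and let $\theta=\theta_{\rm p}-\theta_{\rm e}=\delta-\gamma$. Then
$$\dot z=v_{\rm p}e^{i\theta}-v_{\rm e}-i\omega_{\rm e}z,\qquad\dot\theta=\omega_{\rm p}-\omega_{\rm e}.\tag{6}$$
For (a), put $\nu=1+\varepsilon$ and write $\nu e^{i\theta}-1=we^{i\psi}$, with $w\in[\varepsilon,2+\varepsilon]$. The map $\theta\mapsto\psi$ is a diffeomorphism of $\mathbb T$ that fixes $0$, and
$$J:=\frac{{\rm d}\psi}{{\rm d}\theta}=\operatorname{Re}\frac1{1-e^{-i\theta}/\nu}\in\Big[\frac{\nu}{2+\varepsilon},\frac\nu\varepsilon\Big].$$
For a constant $\bar d\in(0,1]$ to be chosen, set
$$R=\frac{\bar d\,\varepsilon^2v_{\rm e}}{\nu\omega_M},\qquad x=\frac zR,\qquad {\rm d}s=\frac{v_{\rm e}w}{R}\,{\rm d}t,\qquad \omega_{\rm p}=\frac{v_{\rm e}w}{RJ}\,u.\tag{7}$$
With primes denoting ${\rm d}/{\rm d}s$, (6) becomes
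$$x'=e^{i\psi}-id_1x,\qquad\psi'=u+d_2,\qquad|d_1|,|d_2|\le\bar d,\tag{8}$$
where $d_1=R\omega_{\rm e}/(v_{\rm e}w)$ and $d_2=-Jd_1$. In terms of $r=|x|$ and $\chi=\delta-\psi$,
$$r'=-\cos\chi,\qquad\delta'=\frac{\sin\chi}r-d_1,\qquad\chi'=\frac{\sin\chi}r-u-d_1-d_2.\tag{9}$$
In particular $|r'|\le1$. Also $|\omega_{\rm p}|\le\Lambda|u|$, where $\Lambda:=(1+2/\varepsilon)^2\omega_M/\bar d$.

### 2. The feedback

Below, $C$ denotes absolute constants, and $C_N$ denotes constants that depend only on a gain $N\ge2$. Put
$$B=3N+4,\qquad M=2B+64,\qquad r_1=c_0N^{-2}.$$
The parameters are chosen in this order: $c_0$ small, $N$ large, $\eta\le1/15$ small, and finally $r_2\le r_1/2$ and $\bar d$ small. All of them will be absolute constants.

Lemma 2 (Appendix B), applied to $r\mapsto\Omega(Rr)/\Lambda$, then gives a smooth $g$ with
$$0\le g(r)\le\min\Big\{\frac{\Omega(Rr)}\Lambda,\frac1{4r}\Big\},\qquad\int_0^1g=\infty.$$
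Choose $r_3\in(0,r_2/2)$ with $\int_{2r_3}^{r_2}g\ge\pi$. The feedback is $u=u_{\rm o}+u_{\rm h}+u_{\rm a}$.

**Orbit term.** Let $m=p+iq=(i-x)e^{-i\psi}$, and define
$$u_{\rm o}=\kappa(|m|)-\frac{2\sqrt2\,Np}{\sqrt{1+|m|^2}},\qquad\kappa(\ell)=1+\tanh\big((N^2-\tfrac12)(\ell^2-1)\big).\tag{10}$$
The equality $m=i$ means that $x$ lies on the circle $|x-i|=1$ and $\psi$ is its counterclockwise tangent direction. This circle passes through $x=0$ with $\psi=0$.

**Homing term.** For $r\le2r_1$, let
$$\alpha=\arcsin\frac r2,\qquad X=\frac{\delta+\alpha}r,\qquad Y=\frac{\chi-\alpha}r,\qquad Z=X+i(2X+Y),$$
and define
$$u_{\rm h}=5\,\zeta(r/r_1)\,\zeta(|Z|/\eta)\,(X+Y).\tag{11}$$
Set $u_{\rm h}=0$ for $r\ge2r_1$. Since $|X+Y|\le\sqrt2|Z|$, we have $|u_{\rm h}|\le15\eta$. Hence $|u_{\rm o}|+|u_{\rm h}|+|d_2|\le B$.

**Alignment term.** Define
$$u_{\rm a}=\zeta\Big(\frac r{r_2}\Big)\Big[M+g(r)\,\bar\zeta\Big(\frac\psi{8r}\Big)\Big]\big[\lambda+(1-\lambda)H\big],\tag{12}$$
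where
$$H=-\operatorname{sgn}(\psi)\,\bar\zeta\Big(\frac\psi{2r}\Big)\,\bar\zeta\Big(\frac{2(\pi-|\psi|)}{r_2}\Big),\qquad\lambda=\zeta\Big(\frac{2r}{r_3}\Big)\bar\zeta\Big(\frac\psi{4r}\Big).$$
Thus $u_{\rm a}$ turns $\psi$ toward $0$ the short way when $r\ge r_3$. When $r\le r_3/2$, it turns left everywhere outside a window of width $O(r)$. We use only the following properties.

- **(A1)** $|u_{\rm a}|\le M+g(r)$. If $|\psi|\le8r$, then $|u_{\rm a}|\le M$. If $|\psi|\le2r$ or $r\ge2r_2$, then $u_{\rm a}=0$.
- **(A2)** If $r\le r_2$, then $u_{\rm a}=\mp M$ at $\psi=\pm4r$.
- **(A3)** If $r\ge r_3$, then $\psi u_{\rm a}\le0$, and $u_{\rm a}=0$ near $\psi=\pi$. If also $r\le r_2$ and $4r\le|\psi|\le\pi-r_2$, then $|u_{\rm a}|\ge M$, with $|u_{\rm a}|=M+g(r)$ when $|\psi|\ge16r$.
- **(A4)** If $r\le r_3/2$ and $|\psi|\ge8r$, then $u_{\rm a}\ge M$, with $u_{\rm a}=M+g(r)$ when $|\psi|\ge16r$.

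The term $u_{\rm h}$ vanishes near $\delta=\pi$ and near $\chi=\pi$, and $u_{\rm a}$ is independent of $\psi$ near $\psi=0$ and near $\psi=\pi$. So $u$ is $C^\infty$ on $\mathcal M$. Each initial condition has a unique maximal solution on some $[0,s_*)$. Since $|r'|\le1$, either $s_*=\infty$ or $r\to0$ as $s\to s_*$.

### 3. Close encounters

Take $c_0$ so small that $8r_1(1+B+M)\le1$ for all $N\ge2$. By (9), (A1) and $rg\le1/4$,
$$(r^2/2)''=1-r\sin\chi\,(u+d_1+d_2)\ge\tfrac12\qquad\text{whenever }r\le2r_1.\tag{13}$$
Thus $r$ has no local maximum in this disc, and a stay in $\{r\le\ell\}$ with $\ell\le2r_1$ lasts at most $3\ell$.

**Every contact is aligned.** Suppose $s_*<\infty$, so that $r(s)\le s_*-s$. Near $s_*$ we have $r\le r_3/2$. By (A2), (A4) and $B+8\le M/2$, Lemma 1 (Appendix A) applies with $y=\psi$, $a=4r$ and $A=u_{\rm a}$. Hence either $|\psi|\le8r$ for all $s$ near $s_*$, or $|\psi|>8r$ for all $s$ near $s_*$.

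In the second case, the representative $\tilde\psi\in(0,2\pi)$ increases at rate at least $32$. Therefore
$$2\pi-\tilde\psi(s)\ge32(s_*-s)\ge32r.$$
Also $\tilde\psi\ge16r$ near $s_*$, because $\tilde\psi$ increases and $r\to0$. By (A4), $u_{\rm a}\ge g(r)$ near $s_*$. Since $|r'|\le1$ and $\int_0^1g=\infty$, this gives $\int^{s_*}u_{\rm a}\,{\rm d}s=\infty$, contrary to Lemma 1.

So $|\psi|\le8r$ near $s_*$. Then $\psi\to0$, and $u$ is bounded on $[0,s_*)$ by (A1). Integrating (8) backward from $s_*$ gives $x(s)=-(s_*-s)(1+o(1))$, so $\delta\to0$. Since $\theta\to0$, also $\gamma\to0$. Thus $s_*<\infty$ implies (P1) with bounded steering.

**A near miss does little harm.** A *pass* is a maximal time interval on which $r\le2r_2$ and which begins with $r=2r_2$. It lasts at most $6r_2$. Between two passes $r$ rises to $2r_1$, so passes are at least $r_1$ apart. We claim that throughout a pass with initial heading $\psi_{\rm in}$,
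$$|\psi|\le|\psi_{\rm in}|+(6B+4)r_2.\tag{14}$$

By (A3), $|\psi|'\le B$ while $r\ge r_3$. So (14) holds until the first time $s_3$, if there is one, at which $r=r_3$. The claim is trivial if $|\psi_{\rm in}|\ge\pi-(6B+1)r_2$. Otherwise $|\psi|\le\pi-r_2$ up to time $s_3$. Let $s_2<s_3$ be the time at which $r=r_2$.

Suppose that $|\psi|>4r$ on all of $[s_2,s_3]$. Then $|\psi|'\le-32$ there, and
$$|\psi(s)|\ge32(s_3-s)\ge32(r-r_3)\ge16r\qquad\text{when }r\ge2r_3.$$
On that part of the interval, (A3) gives $|\psi|'\le-g(r)$. So $|\psi|$ falls by at least $\int_{2r_3}^{r_2}g\ge\pi$, which is impossible.

Hence $|\psi|\le4r$ at some time in $[s_2,s_3]$. By (A2) and $M>B+4$, this inequality persists while $r\le r_2$. For the rest of the pass $r\ge r_2$, so $|\psi|\le4r_2+6Br_2$. This proves (14).

### 4. Homing

We show that *if $r=2r_1$ and $|Z|\le e^{-9}\eta$ at some time $s$, then $s_*\le s+3r_1$.*

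Let ${\rm d}\tau={\rm d}s/r$. From (9) and ${\rm d}\alpha/{\rm d}r=\tan\alpha/r$,
$$\frac{{\rm d}X}{{\rm d}\tau}=X\cos\chi+\frac{\sin(rY)}{r\cos\alpha}-d_1,$$
$$\frac{{\rm d}Y}{{\rm d}\tau}=Y\cos\chi+\cos(rY)+\frac{\cos2\alpha\,\sin(rY)}{r\cos\alpha}-u-d_1-d_2.$$
While $r\le2r_1$ and $|Z|\le\eta$, the following hold.

- We have $\chi=\alpha+rY=O(r)$ and $\cos\chi\ge0.9$.
- We have $|\psi|=|-2\alpha+r(X-Y)|\le2r$, so $u_{\rm a}=0$.
- The function $m=(i+re^{i\delta})e^{-i\psi}$ equals $i$ when $Z=0$. Hence $|m-i|\le Cr|Z|$ and $|u_{\rm o}-1|\le CN^2r|Z|$.

Consequently
$$\frac{{\rm d}Z}{{\rm d}\tau}=-(1+i)Z+i\big[5(X+Y)-u_{\rm h}\big]+E,\qquad|E|\le C(N^2r|Z|+\bar d).\tag{15}$$
Fix $c_0$ so small that $|E|\le|Z|/2+C\bar d$. The bracket in (15) is at most $8|Z|$ in magnitude, and it vanishes for $r\le r_1$. Therefore
$$\frac{{\rm d}|Z|}{{\rm d}\tau}\le8|Z|+C\bar d\quad(r\ge r_1),\qquad\frac{{\rm d}|Z|}{{\rm d}\tau}\le-\frac{|Z|}2+C\bar d\quad(r\le r_1).$$
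Since ${\rm d}\ln r/{\rm d}\tau\le-0.9$, the first regime lasts less than one unit of $\tau$. If $\bar d/\eta$ is small enough, $|Z|$ never reaches $\eta$. Then $r'\le-0.9$ until contact, which proves the claim.

### 5. Finite-time capture

We show that every solution meets the hypothesis of Part 4 within time $C(1+r(0))$, unless contact occurs earlier. By (8),
$$m'=-1-i(u+d_1+d_2)m-d_1e^{-i\psi}.\tag{16}$$

**Approach from far away.** Let $y=-\arg m$ and $A(y)=2-2\sqrt2N\cos y$. For $|m|\ge2$ we have $u=u_{\rm o}$, and $u_{\rm o}-A(y)\to0$ uniformly as $|m|\to\infty$. Take $\bar d\le1/(12N)$. By (16), there is $L=L(N)\ge2$ such that
$$|y'-A(y)|\le\tfrac12,\qquad|m|'\le-\cos y+\bar d\qquad\text{for }|m|\ge L.$$
Apply Lemma 1 with threshold $1$ and $a=\frac12\arccos\frac1{3N}$. On any time interval where $|m|\ge L$, we get $|m|'\le-1/(4N)$ outside one subinterval of length at most $4\pi$. On that subinterval $|m|'\le2$. So after a time at most $C_N(1+r(0))$, the solution remains in $\{|m|\le L+8\pi\}$.

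**Approach to the circle.** Define
$$V(m)=\int_1^{|m|}\ell\kappa(\ell)\,{\rm d}\ell+1-q=\int_1^{|m|}\big(\ell\kappa(\ell)-1\big){\rm d}\ell+(|m|-q).$$
This function is proper and nonnegative, and it vanishes only at $m=i$. Along the nominal system $m'=-1-iu_{\rm o}m$,
$$V'=p\,(u_{\rm o}-\kappa)=-\frac{2\sqrt2Np^2}{\sqrt{1+|m|^2}}.$$
If $V$ is constant on an interval, then $p=0$ and $0=p'=-1+\kappa(|q|)q$ there, which forces $m=i$.

Let $V_*=V_*(N)>0$ be the level specified in the next step. By compactness, there is $\Delta\in(0,V_*/2]$ such that $V$ loses at least $\Delta$ in time $r_1$ along every nominal solution that starts in $\{|m|\le L+8\pi,\ V\ge V_*/2\}$.

Put $n=m-i$. Since $m=ie^{-i\psi}-xe^{-i\psi}$, for small $r$ we have
$$V=1-\cos\psi+O(r),\qquad|n|=2\sin(|\psi|/2)+O(r).$$
Both leading terms increase with $|\psi|$. By (14), *during a pass neither $V$ nor $|n|$ rises by more than $C_Nr_2$ above its entry value.* Between passes $u_{\rm a}=0$, and (16) differs from the nominal system by at most $C_N(\eta+\bar d)$.

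After a further time of at most $r_1+6r_2$, split the time axis into blocks. Each block is an interval of length in $[r_1,2r_1]$ on which $r\ge2r_2$, possibly followed by one pass. If $\eta,r_2,\bar d$ are small in terms of $N$, Gronwall's inequality and the estimate for passes give two facts:

- Within any block, $V$ exceeds its starting value by at most $\Delta/2$.
- A block that starts with $V\ge V_*/2$ ends at least $\Delta/2$ lower.

Hence $V\le V_*$ holds permanently after a further time $C_N$.

**Contraction over one revolution.** Write $n=p+ib$ and $\xi=Nb+i(p-Nb)$, so that $|n|/2\le|\xi|\le2N|n|$. The linearization of the nominal system at $n=0$ is
$$p'=2N^2b-2Np,\qquad b'=-p,$$
that is, $\xi'=-N(1-i)\xi$. Choose $V_*$ so small that on $\{V\le V_*\}$ we have $|n|\le r_1^2$, $|u_{\rm o}-1|\le1/20$, and, between passes,
$$|\xi|'\le-\tfrac N2|\xi|+CN(|u_{\rm h}|+\bar d).$$
On an interval $[s_a,s_b]$ between passes, this yields
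$$|n(s_b)|\le4Ne^{-N(s_b-s_a)/2}|n(s_a)|+C\Big(\sup_{[s_a,s_b]}|u_{\rm h}|+\bar d\Big).\tag{17}$$

Next, $x=x_\psi-ne^{i\psi}$, where $x_\psi=2\sin(\psi/2)e^{i\psi/2}$, and $rr'=\sin\psi-p$. On the boundary of the disc $D=\{r\le2r_1\}$ we therefore have $r_1\le|\psi|\le3r_1$, and $r'$ has the sign of $\psi$. Outside $D$ we have $u=u_{\rm o}$ and $\psi'\in[0.9,1.1]$. So a solution outside $D$ enters it within time $8$, with $\psi<0$, and each excursion from $D$ lasts at least $4$.

Let $\sigma_1<\sigma_2<\cdots$ be the entry times. By (13), each stay in $D$ lasts at most $6r_1$ and contains at most one pass. Apply (17) before the pass, after the pass, and on the following excursion, where $u_{\rm h}=0$. This gives
$$|n(\sigma_{j+1})|\le\mu\big(|n(\sigma_j)|+\eta\big)+C_N(r_2+\bar d),\qquad\mu:=CN^3e^{-2N}.\tag{18}$$
At an entry time $\psi<0$, so $Z$ vanishes at $(x_\psi,\psi)$. The gradient of $Z$ in $x$ is $O(r_1^{-2})$ on the segment from $x_\psi$ to $x$. Hence $|Z(\sigma_j)|\le C_1N^4|n(\sigma_j)|$ for an absolute constant $C_1$.

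**Choice of the parameters.** Fix $N$ so large that
$$\mu\le\tfrac12,\qquad4C_1N^4\mu\le e^{-9}.$$
Fix $\eta$ as required above. Then fix $r_2$ and $\bar d$ to meet all earlier requirements and to make the last term of (18) at most $\mu\eta/2$. It follows that $|n(\sigma_j)|\le2^{1-j}+3\mu\eta$. After a bounded number of revolutions $|Z(\sigma_j)|\le e^{-9}\eta$, and Part 4 applies. Thus $s_*\le C(1+r(0))$.

### 6. Bounds on the input and the capture time

By Parts 3 and 5, (P1) holds and $\omega_{\rm p}\in L^\infty([0,T))$. By (A1),
$$|\omega_{\rm p}|\le\Lambda(B+M+g(r))\le\Lambda(B+M)+\Omega(\rho),$$
which is (3). By (7),
$$T\le\frac{Rs_*}{\varepsilon v_{\rm e}}\le\frac{C(R+\rho_0)}{\varepsilon v_{\rm e}},\qquad\frac R{\varepsilon v_{\rm e}}\le\frac1{\omega_M},$$
which gives (4). This proves (a).

### 7. Necessity

Let $\omega_{\rm e}\equiv0$. Since (2) fails, there is $h>0$ with $\int_0^h(C_0+\Omega)<\pi v_{\rm e}/8$. Consider the initial conditions
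$$z(0)=h+iy_0,\qquad\theta(0)=\pi,\qquad y_0\in[-h,h],$$
lifted continuously if the feedback is unwrapped.

While $\theta$ is within $\pi/8$ of $\pi$, (6) shows that $\operatorname{Re}\dot z\le-v_{\rm e}$ and that $\dot z$ is within angle $\pi/8$ of the negative real axis. While also $\operatorname{Re}z>0$, we have $\Omega(\rho)\le\Omega(\operatorname{Re}z)$, so the total variation of $\theta$ is less than $\pi/8$. These bounds therefore persist until $\operatorname{Re}z$ reaches $0$.

Each solution thus does exactly one of three things: it crosses the positive imaginary axis, it crosses the negative imaginary axis, or it ends at $z=0$. The crossings are transversal, so the first two alternatives define relatively open sets of $y_0$. These sets contain $h$ and $-h$ respectively, because $\operatorname{Im}z$ changes by at most $h\tan(\pi/8)$. By connectedness, some solution ends at $z=0$, with $\theta$ within $\pi/8$ of $\pi$. Since (P1) requires $\theta=\delta-\gamma\to0$, this proves (b).

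### 8. Loss of stability

Suppose that (5) holds. Multiply the closed-loop vector field on $\mathcal M$ by a positive smooth function so that its flow is complete. The orbits do not change. Choose $h>0$ with $Q(h)<1$. Every orbit enters the open set $\{|(\rho,\delta,\gamma)|<h\}$ and afterwards stays in the contractible set $U=\{|(\rho,\delta,\gamma)|<1\}$. By compactness, the flow carries the whole loop $\{\rho=1,\gamma=0\}$ into $U$ at a common time. This loop is not contractible in $\mathcal M$, a contradiction. This proves (c). ∎

## 4. Evasion without unwrapping

With $\phi=\gamma-\pi$, system (1) reads
$$\dot\rho=v_{\rm e}\cos\delta+v_{\rm p}\cos\phi,\qquad\dot\phi+\omega_{\rm p}=\dot\delta+\omega_{\rm e}=-\frac{v_{\rm p}\sin\phi+v_{\rm e}\sin\delta}\rho.\tag{19}$$

**Theorem 2.** *Let $v_{\rm p},\varepsilon,\omega_M,\rho_{\min}>0$ and let $\Omega$ be an envelope.*

*(a) Suppose that (2) holds, and let $v_{\rm e}=(1+\varepsilon)v_{\rm p}$. There are a constant $k$, independent of $\Omega$, and a $C^\infty$ feedback $\omega_{\rm e}$ on $(\rho_{\min},\infty)\times\mathbb T^2$ with*
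$$|\omega_{\rm e}|\le k+\Omega(\rho-\rho_{\min})$$
*and the following properties. For every initial condition with $\rho_0>\rho_{\min}$ and every admissible $\omega_{\rm p}$, the solution exists for all $t\ge0$, $\inf_t\rho(t)>\rho_{\min}$, and $\omega_{\rm e}\in L^\infty([0,\infty))$. If in addition $t\omega_{\rm p}(t)\to0$, then $(\delta,\phi)\to(0,0)$, so (P2) holds.*

*(b) Suppose that (2) fails, and let $\omega_{\rm p}\equiv0$. For every $C_0\ge0$ there is an initial condition with $\rho_0>\rho_{\min}$ from which every evader obeying $|\omega_{\rm e}|\le C_0+\Omega(\rho-\rho_{\min})$ loses the margin in finite time.*

**Remark 4 (The decay rate).** The order $o(1/t)$ cannot be replaced by $O(1/t)$. Let $\omega_{\rm p}=c/(1+t)$ with $c\ne0$, and suppose that an evader with bounded speed achieves spinaway. Then $\rho$ grows linearly, and (19) gives $\dot\phi=-(c+o(1))/t$. This contradicts $\phi\to0$.

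**Proof of Theorem 2.**

### 1. The feedback

Let $g$ be given by Lemma 2, and put
$$F=1-2\zeta,\qquad a=\frac{\varepsilon}{8(1+\varepsilon)}\sqrt{\frac{\rho_{\min}}\rho}.$$
Thus $F=-1$ on $[-1,1]$ and $F=1$ outside $(-2,2)$. Define
$$\delta^*=-\arcsin\frac{\sin\phi+\frac\varepsilon2F(\phi/a)}{1+\varepsilon},\qquad\tilde\delta=\delta-\delta^*,\qquad\omega_{\rm e}=-\big(k+g(\rho-\rho_{\min})\big)F(\tilde\delta/a).\tag{20}$$
Since $2a<\pi$ and the argument of $\arcsin$ stays away from $\pm1$, this feedback is smooth and single-valued.

The triangle inequality gives $(1+\varepsilon)^2\cos^2\delta^*+\sin^2\phi\ge(1+\varepsilon/2)^2$. Hence $(1+\varepsilon)\cos\delta^*\ge|\cos\phi|+\varepsilon/2$, and
$$\dot\rho\ge v_{\rm p}\Big(\frac\varepsilon2-(1+\varepsilon)|\tilde\delta|\Big)\ge\frac{\varepsilon v_{\rm p}}4\qquad\text{whenever }|\tilde\delta|\le2a.\tag{21}$$

We have $\partial_\phi\delta^*=O(1/a)$, $\partial_\rho\delta^*=O(1/\rho)$ and $\dot a=O(a/\rho)$. By (19),
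$$\Big|\dot{\tilde\delta}-(k+g)F(\tilde\delta/a)\Big|+2|\dot a|\le C_2\big(\rho^{-1/2}+\rho^{1/2}|\omega_{\rm p}|\big),$$
where $C_2$ depends only on $\varepsilon,v_{\rm p},\rho_{\min}$. Set
$$k=2C_2\big(\rho_{\min}^{-1/2}+(2\rho_{\min})^{1/2}\omega_M\big).$$
Then Lemma 1 applies to $\tilde\delta$, with threshold $k$, on every time interval where
$$\rho\,\omega_{\rm p}^2\le2\rho_{\min}\omega_M^2.\tag{22}$$

### 2. Safety margin

Let $\rho_1=\min\{\rho_0,2\rho_{\min}\}$. Suppose $\rho(t)<\rho_1$, and let $t_0$ be the last earlier time at which $\rho=\rho_1$. Condition (22) holds on $[t_0,t]$. By (21), $\rho$ can decrease there only on the interval $I$ of Lemma 1. Therefore
$$\int_{\rho(t)}^{\rho_1}g(\ell-\rho_{\min})\,{\rm d}\ell\le(2+\varepsilon)v_{\rm p}\int_Ig(\rho-\rho_{\min})\,{\rm d}t\le4\pi(2+\varepsilon)v_{\rm p}.$$
Since $\int_0^1g=\infty$, this bounds $\rho-\rho_{\min}$ away from zero. The solution is thus global, and $\omega_{\rm e}$ is bounded along it.

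### 3. Spinaway

Assume $t\omega_{\rm p}\to0$. Since $\rho$ grows at most linearly, $\rho\omega_{\rm p}\to0$, and (22) holds for all large $t$. By Lemma 1, eventually $|\tilde\delta|\le2a$. Then (21) gives $\rho\to\infty$, so $a\to0$ and $\tilde\delta\to0$.

The clock $s=\int_0^t\rho^{-1}$ tends to infinity. By (19) and (20),
$$\frac{{\rm d}\phi}{{\rm d}s}=\frac{\varepsilon v_{\rm p}}2F(\phi/a)+o(1),\qquad\frac{{\rm d}a}{{\rm d}s}=-\frac{a\dot\rho}2\to0.$$
Lemma 1, now with threshold $\varepsilon v_{\rm p}/2$, shows that eventually $|\phi|\le2a$. Hence $\phi\to0$.

It remains to show that $\delta^*\to0$. The ratio $y=\phi/a\in[-2,2]$ satisfies
$$a\frac{{\rm d}y}{{\rm d}s}=\frac{\varepsilon v_{\rm p}}2F(y)+o(1).$$
Fix $h\in(0,1)$. The set $\{y\in[-2,2]:|F(y)|\ge h\}$ consists of three intervals. For large $s$, $y$ moves through each of them in a fixed direction, with speed bounded below. So it leaves each in finite time and cannot return. Thus $F(y)\to0$, and (20) gives $\delta^*\to0$ and $\delta\to0$. This proves (a).

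### 4. Necessity

Start head-on, with $\delta=\phi=\pi$ and $\rho_0=\rho_{\min}+h$. While both angles are within $\pi/3$ of $\pi$, (19) gives $\dot\rho\le-(v_{\rm e}+v_{\rm p})/2$. As long as this holds and $\rho>\rho_{\min}$, each angle has varied by at most
$$\frac{2h}{\rho_{\min}}+\frac2{v_{\rm p}}\int_0^h(C_0+\Omega).$$
For small $h$ this is less than $\pi/3$. So $\rho$ reaches $\rho_{\min}$ by time $2h/v_{\rm p}$, which proves (b). ∎

## 5. Conclusion

Against a constant-speed opponent with a known turning bound, the objectives of [1] can be met from every initial configuration by smooth functions of the configuration alone, at constant speed. Spinaway needs the same decay of the pursuer's turning rate as in [1]. In both problems, a nonincreasing steering envelope is adequate, up to an additive constant, exactly when it is not integrable. Unwrapping does not change this criterion, but a locally Lipschitz pursuit law cannot be both global and Lyapunov stable without it.

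The constant $K$ is very conservative, and measurement noise has not been considered. It remains open whether the same criterion holds in three dimensions, where the sphere of directions has no nontrivial cover on which to unwrap.

## Appendix A. One-way turning with a moving window

**Lemma 1.** *Let $\mathcal I$ be an interval, let $a:\mathcal I\to(0,\pi/2)$ be $C^1$, let $A:\mathcal I\times\mathbb T\to\mathbb R$ be continuous, and let $A_0>0$ (the threshold). Suppose that*
$$A(t,y)\ge A_0\quad\text{for }|y|\ge2a(t),\qquad A(t,a(t))\le-A_0.$$
*Let $y:\mathcal I\to\mathbb T$ be locally absolutely continuous, with*
$$|\dot y-A(t,y)|+2|\dot a|\le A_0/2\qquad\text{almost everywhere.}$$
*Then $I=\{t\in\mathcal I:|y(t)|>2a(t)\}$ is an interval, possibly empty. On it $\dot y\ge A(t,y)/2$, and $\int_IA(t,y(t))\,{\rm d}t\le4\pi$. In particular, $I$ has length at most $4\pi/A_0$.*

*Interpretation.* The window $|y|\le2a$ contains both an attracting and a repelling angle. A solution may linger near the repelling one indefinitely, but it is then already close to the target. If it falls off, it makes one turn and is trapped.

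**Proof.** On a component of $I$, represent $y$ in $(2a,2\pi-2a)$. There
$$\dot y\ge A-A_0/2\ge A/2,\qquad\dot y-2\dot a\ge A_0/2.$$
So the integral of $A$ over the component is at most $4\pi$, and the component can end within $\mathcal I$ only at $y=-2a$ modulo $2\pi$. The moving arc $[-2a,a]$ is forward invariant: by continuity of $A$, we have $\dot y+2\dot a>0$ near its left end and $\dot y-\dot a<0$ near its right end. Hence no later component exists. ∎

## Appendix B. A smooth minorant with divergent integral

**Lemma 2.** *If an envelope $\Omega$ satisfies (2), there is a $C^\infty$ function $g$ on $(0,\infty)$ with $0\le g(r)\le\min\{\Omega(r),1/(4r)\}$ and $\int_0^1g=\infty$.*

**Proof.** The function $G(r)=\min\{\Omega(r),1/(4r)\}$ is nonincreasing. If it were integrable at $0$, then $rG(r)\le\int_0^rG\to0$. This would give $G=\Omega$ near $0$, contrary to (2). Let $\beta$ be a smooth probability density supported in $[1,2]$, and put
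$$g(r)=\int_1^2G(\ell r)\beta(\ell)\,{\rm d}\ell=\frac1r\int_0^\infty G(\ell)\beta(\ell/r)\,{\rm d}\ell.$$
Then $g$ is smooth and $G(2r)\le g(r)\le G(r)$. ∎
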